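# A SHORT CONVERGENCE PROOF FOR THE GRADIENT METHOD WITH RETARDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander, Martínez, Molina, and Raydan proved that the gradient method with bounded retards converges for every symmetric positive definite system $Ax=b$. We derive their theorem from two applications of Bernoulli's inequality. In the norm $\|A^{-N}\cdot\|$, with $N$ large, each error is at most a fixed fraction of the largest of the last few errors. The proof needs no induction on the eigenvalues, and it gives R-linear convergence with explicit constants that do not depend on the dimension. If the exponents in the steplength rule are also bounded, as in the original theorem, the same argument with $A^{N}$ shows that the asymptotic convergence factor is at most $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $A$. This value is attained.

**Key words.** gradient method with retards, Barzilai–Borwein method, Rayleigh quotient, R-linear convergence, Bernoulli's inequality

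**AMS subject classifications.** 65F10, 65K05, 90C20

## 1. Introduction.

Let $A$ be a real symmetric positive definite $n\times n$ matrix, and let $x_*=A^{-1}b$ be the minimizer of

$$f(x)=\tfrac12x^tAx-b^tx. \tag{1.1}$$

Write $e_k=x_*-x_k$. The gradient method with retards of Friedlander, Martínez, Molina, and Raydan [6] starts from any $x_0$, stops if $x_k=x_*$, and otherwise sets

$$x_{k+1}=x_k-\frac1{\alpha_k}(Ax_k-b),\qquad 
\alpha_k=\frac{e_{\nu(k)}^tA^{\rho(k)}e_{\nu(k)}}{e_{\nu(k)}^tA^{\rho(k)-1}e_{\nu(k)}}. \tag{1.2}$$

Here $m$ is a fixed positive integer, and the integers $\nu(k)$ and real numbers $\rho(k)$ are arbitrary subject to

$$\max\{0,k-m\}\le\nu(k)\le k,\qquad \rho(k)\ge1. \tag{1.3}$$

Steepest descent has $\nu(k)=k$ and $\rho(k)=3$. The two methods of Barzilai and Borwein [2] have $\nu(k)=k-1$ for $k\ge1$, with $\rho(k)=3$ or $4$. The main theorem of [6], Theorem 2.1 there, says that the iteration terminates at $x_*$ or converges to $x_*$ whenever the $\rho(k)$ come from a finite set. The difficulty is that both $f(x_k)$ and $\|e_k\|$ may increase.

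The proof in [6] follows Raydan [9] and shows, by induction on the eigenvalues, that the eigencomponents of $e_k$ tend to zero one after another. Dai and Liao [4] and Dai [3] refined this induction to obtain R-linear convergence. Azmi and Kunisch [1] treated the Barzilai–Borwein methods in Hilbert space by partitioning the spectrum.

The simplest earlier argument known to us is that of Li and Sun [7] for the first Barzilai–Borwein method. Li and Huang [8] obtained corresponding componentwise bounds for rules with retards. The argument of [7] estimates each eigencomponent in a "shrinking" and a "fluctuation" mode. It then runs an induction on the eigenvalues, with recursively defined constants and a minimal counterexample inside each induction step.

More recently, Yang and Yuan [10] used ergodic theory to find the sharp asymptotic factor of the Barzilai–Borwein methods. They also gave two further proofs of R-linear convergence for these methods. One combines a Lyapunov function with compactness and an induction over faces of a simplex [11]. The other takes Raydan's theorem as input [12].

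Our proof does not follow individual components. It establishes a single inequality for the norm $\|A^{-N}e_k\|$, from which the theorem follows by induction on $k$. Behind it is Raydan's observation that the component of a large eigenvalue can grow only if the retarded error has substantial weight on smaller eigenvalues. The matrix $A^{-N}$ accounts for this at all eigenvalues at once.

Section 2 contains the complete proof, under (1.3) alone. Section 3, which is not needed for the theorem of [6], obtains the sharp asymptotic factor when the $\rho(k)$ are bounded. Section 4 collects some final comments.

## 2. Convergence analysis.

Let $\sigma_{min}$ and $\sigma_{max}$ be the extreme eigenvalues of $A$, let $\kappa=\sigma_{max}/\sigma_{min}$, and let $\|\cdot\|$ be the Euclidean norm. Since $\alpha_k$ is the Rayleigh quotient of $A$ at $A^{(\rho(k)-1)/2}e_{\nu(k)}$, it lies in $[\sigma_{min},\sigma_{max}]$. Moreover, $e_{k+1}=(I-A/\alpha_k)e_k$. Each step therefore multiplies $\|e_k\|$ by at most $\kappa$, so

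$$\|e_k\|\le\kappa^m\|e_{\nu(k)}\|. \tag{2.1}$$

We use Bernoulli's inequality, which says that a convex power lies above its tangent at $1$:

$$t^p\ge1+p(t-1)\qquad\text{for } t>0 \text{ and } p\ge1\text{ or }p\le0. \tag{2.2}$$

Scalar inequalities pass to a symmetric matrix $T$ by diagonalization. If $\varphi\le\psi$ on its eigenvalues, then $v^t\varphi(T)v\le v^t\psi(T)v$. If $|\varphi|\le\psi$ there, then $\|\varphi(T)v\|\le\|\psi(T)v\|$.

LEMMA 2.1. *For every real $N\ge1$, each step of* (1.2)–(1.3) *satisfies*

$$\|A^{-N}e_{k+1}\|\le\Big(1-\frac{\sigma_{min}}{\alpha_k}\Big)\|A^{-N}e_k\|+\frac{\kappa^m}{N}\,\|A^{-N}e_{\nu(k)}\|. \tag{2.3}$$

*Proof.* Put $T=A/\alpha_k$, $u=e_{\nu(k)}$, $\rho=\rho(k)$, and $\beta=1-\sigma_{min}/\alpha_k\ge0$. Let $t$ be any eigenvalue of $T$.

We have $1-t\le\beta$, and $t-1\le t^N/N$ by (2.2). Hence $t^{-N}|1-t|\le\beta t^{-N}+1/N$. Since $e_{k+1}=(I-T)e_k$, the triangle inequality gives

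$$\|T^{-N}e_{k+1}\|\le\beta\,\|T^{-N}e_k\|+\frac1N\|e_k\|. \tag{2.4}$$

By (2.2) again, and because $\rho\ge1$,

$$t^{-2N}\ge1+2N(1-t)\ge1+2N\,t^{\rho-1}(1-t).$$

The definition of $\alpha_k$ says exactly that $u^tT^{\rho-1}(I-T)u=0$. Therefore

$$\|T^{-N}u\|^2\ge\|u\|^2. \tag{2.5}$$

By (2.1) and (2.5), $\|e_k\|\le\kappa^m\|T^{-N}u\|$. Insert this in (2.4) and divide by $\alpha_k^N$. ∎

THEOREM 2.1. *Let $A$ be symmetric positive definite, and let $\{x_k\}$ be generated by* (1.2)–(1.3). *With $\theta=1-1/(2\kappa)$ and $N=(2\kappa)^{m+1}$, every iterate satisfies*

$$\|A^{-N}e_k\|\le\theta^k\|A^{-N}e_0\|,\qquad\text{and hence}\qquad\|e_k\|\le\kappa^N\theta^k\|e_0\|.$$

*In particular, the method either stops at $x_*$ or converges to $x_*$ R-linearly.*

*Proof.* The first bound is trivial for $k=0$. Suppose that it holds up to index $k$. Since $\frac12\le\theta<1$, we have $\theta^{\nu(k)}\le2^m\theta^k$, and (2.3) gives

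$$\|A^{-N}e_{k+1}\|\le\Big(1-\frac1\kappa+\frac{(2\kappa)^m}{N}\Big)\theta^k\|A^{-N}e_0\|=\theta^{k+1}\|A^{-N}e_0\|.$$

The second bound follows from $\sigma_{max}^{-N}\|v\|\le\|A^{-N}v\|\le\sigma_{min}^{-N}\|v\|$. ∎

This proves Theorem 2.1 of [6] in full, without requiring the $\rho(k)$ to come from a finite set or even to be bounded.

Two ingredients above are standard. Inequality (2.5) is a form of Jensen's inequality. The induction in Theorem 2.1 is the usual way to solve a recurrence with bounded delay, as in [5]. The step that we have not found in earlier work is the use of the weight $A^{-N}$ to obtain (2.3).

## 3. The sharp convergence factor.

In this section we also assume that $\rho(k)\le q$ for all $k$, which holds in the setting of [6]. Define the nonnegative numbers

$$\beta_k^-=1-\frac{\sigma_{min}}{\alpha_k},\qquad\beta_k^+=\frac{\sigma_{max}}{\alpha_k}-1.$$

Reversing the sign of the exponent in Lemma 2.1 exchanges the two ends of the spectrum.

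LEMMA 3.1. *If $\rho(k)\le q\le N$, then step $k$ of* (1.2)–(1.3) *satisfies, for both signs,*

$$\|A^{\pm N}e_{k+1}\|\le\beta_k^\pm\|A^{\pm N}e_k\|+\frac{\kappa^{m+q}}{N}\,\|A^{\pm N}e_{\nu(k)}\|. \tag{3.1}$$

*Proof.* The minus sign is covered by Lemma 2.1. For the plus sign, let $T$, $u$, $\rho$, and $t$ be as in the proof of that lemma.

We have $t-1\le\beta_k^+$, and $1-t\le t^{-N}/N$ by (2.2). Hence $t^N|1-t|\le\beta_k^+t^N+1/N$, and

$$\|T^Ne_{k+1}\|\le\beta_k^+\|T^Ne_k\|+\frac1N\|e_k\|. \tag{3.2}$$

With $p=2N-\rho+1\ge1$, (2.2) gives $t^{2N}\ge t^{\rho-1}+p\,t^{\rho-1}(t-1)$. Since $u^tT^{\rho-1}(I-T)u=0$ and $t\ge1/\kappa$, it follows that

$$\|T^Nu\|^2\ge u^tT^{\rho-1}u\ge\kappa^{1-\rho}\|u\|^2.$$

By (2.1), $\|e_k\|\le\kappa^{m+q}\|T^Nu\|$. Insert this in (3.2) and multiply by $\alpha_k^N$. ∎

We combine the two estimates by a weighted geometric mean. This device and its weights are those of Yang and Yuan [10, Lemma 3 and Theorem 2], who apply them to the two extreme eigencomponents. Lemma 3.1 lets us apply them to the whole error, so no ergodic argument is needed.

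THEOREM 3.1. *Let $A$ be symmetric positive definite, and let $\{x_k\}$ be generated by* (1.2)–(1.3) *with $\rho(k)\le q$ for all $k$. For $0<\varepsilon<1$, put $N=\max\{q,\ \kappa^{m+q}\varepsilon^{-(m+1)}\}$. Then every iterate satisfies*

$$\|e_k\|\le\kappa^N\Big(\frac{\kappa-1}{\kappa+1}+\varepsilon\Big)^k\|e_0\|.$$

*Consequently, if the method does not stop, $\limsup_{k\to\infty}\|e_k\|^{1/k}\le(\kappa-1)/(\kappa+1)$.*

*Proof.* Let $P_k^\pm=\prod_{j=0}^{k-1}(\beta_j^\pm+\varepsilon)$, with $P_0^\pm=1$. Every factor is at least $\varepsilon$, so $P_{\nu(k)}^\pm\le\varepsilon^{-m}P_k^\pm$. Since $\kappa^{m+q}/N\le\varepsilon^{m+1}$, induction on $k$ in (3.1) gives

$$\|A^{\pm N}e_k\|\le P_k^\pm\|A^{\pm N}e_0\|.$$

Thus $\|e_k\|\le\kappa^N\min\{P_k^-,P_k^+\}\|e_0\|$.

Let $w=\kappa/(\kappa+1)$. For every $j$ we have $w\beta_j^-+(1-w)\beta_j^+=(\kappa-1)/(\kappa+1)$, because the terms containing $\alpha_j$ cancel. The weighted arithmetic–geometric mean inequality now yields

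$$\min\{P_k^-,P_k^+\}\le\prod_{j=0}^{k-1}(\beta_j^-+\varepsilon)^w(\beta_j^++\varepsilon)^{1-w}\le\Big(\frac{\kappa-1}{\kappa+1}+\varepsilon\Big)^k.$$

The last assertion follows by taking $k$th roots and then letting $\varepsilon\to0$. ∎

A known example (see [7, 10]) shows that the factor cannot be lowered. Suppose that $\kappa>1$ and $\rho(k)\equiv q$. Let $v_1$ and $v_n$ be unit eigenvectors for $\sigma_{min}$ and $\sigma_{max}$, and take

$$e_0=\sigma_{min}^{(1-q)/2}v_1+\sigma_{max}^{(1-q)/2}v_n.$$

By induction, whatever the retards, $\alpha_k=(\sigma_{min}+\sigma_{max})/2$ for every $k$. Each step multiplies the absolute values of both components by exactly $(\kappa-1)/(\kappa+1)$.

## 4. Concluding remarks.

The dimension plays no role in the proofs of the lemmas and theorems. By the spectral theorem, they hold unchanged for a bounded self-adjoint operator on a real Hilbert space with spectrum in $[\sigma_{min},\sigma_{max}]\subset(0,\infty)$.

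Theorem 3.1 extends the factor $(\kappa-1)/(\kappa+1)$, proved in [10] for retard one and a fixed weight, to arbitrary bounded retards and bounded varying exponents. We have not considered the arbitrary first steplengths or the nonquadratic functions that are also treated there.

We chose $N$ to keep the proof short, and the resulting constant $\kappa^N$ is very large. For $\kappa\ge2$ it is easy to reduce. Considering $t\le3/2$ and $t>3/2$ separately shows that

$$|1-t|\le1-\frac1\kappa+\Big(\frac23\Big)^{N-1}t^N\qquad\text{for all } t\ge1/\kappa,\ N\ge1.$$

So (2.3) remains true with $1-1/\kappa$ as its first coefficient and $(2/3)^{N-1}$ in place of $1/N$. Theorem 2.1 then holds, by the same induction, with $N=1+(m+1)\log_{3/2}(2\kappa)$. Under (1.3) and $\kappa\ge2$, the error is therefore reduced by a factor $\delta\in(0,1)$ within $O\big(\kappa\,(m\log^2\kappa+\log(1/\delta))\big)$ iterations, in any dimension.
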